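# MMD Flows Sample Manifold-Supported Distributions at a Cost Set by the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum mean discrepancy (MMD) flows are used to generate samples in thousands of dimensions, recently including samples from interventional distributions. Their guarantees in this regime assume a gradient-dominance inequality along the trajectory. We prove global convergence without any such assumption. Let the target have a Lipschitz density on an unknown, possibly disconnected, $d$-dimensional submanifold of $\mathbb R^D$. For a family of smooth radial kernels containing the inverse multiquadrics of large exponent, we show that, once $D$ and the number of particles are large, every approximately second-order stationary configuration is close to the target. Gradient descent with a small weight decay therefore succeeds from almost every initialization. Its noisy version reaches bounded-Lipschitz error $\varepsilon$ with $\varepsilon^{-O(d)}$ particles in $\varepsilon^{-O(d)}\operatorname{polylog}D$ iterations. Small $D$ is handled by appending zero coordinates. The results allow signed, estimated targets, and give a polynomial-time doubly robust interventional sampler with error $n^{-\Omega(1/d)}$.

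## 1 Introduction

An MMD flow generates samples by moving equally weighted particles down the gradient of a kernel discrepancy (Arbel et al., 2019). It needs only the mean embedding of the target. Bozkurt et al. (2026) use this property for interventional sampling. Their method, IMMD-Flow, estimates the embedding in a doubly robust way and transports particles toward it, in latent spaces of dimension up to $4096$.

The estimation step is well understood, but the transport step is nonconvex. The sampling guarantee of Bozkurt et al. (2026, Assumption 5.2), like those of Arbel et al. (2019) and Chen et al. (2025), assumes that the velocity stays large relative to the remaining discrepancy. This excludes trapping by hypothesis. Unconditional results concern other settings, such as one dimension or the Coulomb kernel, whose exponent grows with the ambient dimension.

In this work, we show that an MMD flow with a fixed smooth kernel is a correct sampler for targets on a low-dimensional manifold. The particles move freely in $\mathbb R^D$, and the algorithm never estimates the manifold. It uses no reweighting, jumps, or annealing.

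The mechanism is geometric. In high dimension, a particle has many directions in which to leave a crowded region, so a stable configuration cannot overfill any part of the manifold. The difficulty is to show that the expelled particles cannot come to rest elsewhere. Underfilled regions pull on such a particle along few directions. To be stable, it must be held in place by neighbours lying along those same directions. We prove that a steep kernel cannot draw most of its interaction energy from pairs aligned in this way.

We make three contributions: (i) we prove that every stable configuration approximates the target, with constants independent of the ambient dimension; (ii) we deduce global convergence of particle descent, with complexity exponents linear in the intrinsic dimension; and (iii) we obtain a doubly robust guarantee for interventional sampling that involves no assumption on the trajectory.

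Section 2 states the problem, Section 3 defines the objective, Section 4 gives the sampler, and Section 5 presents the guarantees. Appendix A discusses related work, and Appendices B and C contain the proofs.

## 2 Problem Statement

**Target distribution.** We wish to sample from a law $\nu$ on $\mathbb R^D$. In the causal application, $\nu=Q^\pi$ is the law of the encoded outcome $Z$ under an intervention $\pi$. Fix an integer $d\ge1$ and a constant $B\ge1$.

**Assumption 2.1 (Manifold support).** $S\subset\{|z|\le B\}$ is a smooth compact $d$-dimensional submanifold without boundary, with reach at least $1$ and volume at most $B$. The target is $\nu=f\,\mathrm{vol}_S$, where $0\le f\le B$ and $f$ is $B$-Lipschitz.

The reach condition fixes the unit of length. The manifold may be disconnected, and $f$ may vanish.

**Estimated target and error criterion.** The sampler receives a signed measure $\widehat\nu$ on $S$ with total mass one. We measure its accuracy by the energy distance

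$$
e^2:=-\iint|z-y|\,d(\widehat\nu-\nu)(z)\,d(\widehat\nu-\nu)(y).
$$

For an empirical measure of $n$ draws, $\mathbb Ee^2\le2B/n$ in every dimension. We measure the output by a distance that does not depend on the kernel:

$$
d_{\rm BL}(\mu,\nu):=\sup\Big\{\int\varphi\,d(\mu-\nu):|\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\}.
$$

## 3 Multiscale MMD Flow

### 3.1 Kernel and objective

Fix exponents $2<q_0\le q$, an integer $J\ge1$, and a bandwidth $h>0$. With $\ell=\ell(z,y):=(h^2+|z-y|^2)^{1/2}$, define

$$
\psi(r):=r^{-q_0}\prod_{j=1}^J\big(r^2+4^{-J-j}\big)^{-(q-q_0)/(2J)},
\qquad
k(z,y):=\int_\ell^\infty r\psi(r)\,dr .
$$

The force is explicit: $\nabla_zk=-\psi(\ell)(z-y)$. Both $k$ and $\psi(\ell)$ are mixtures of Gaussian kernels, so both are positive definite in every dimension.

When $q_0=q$, the kernel is the inverse multiquadric $\ell^{2-q}/(q-2)$. In general, the decay exponent of $\psi$ passes slowly from $q_0$ at short range to $q$ at long range. The long-range exponent prevents trapping, and the short-range exponent determines the cost.

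For particles $\mathbf z=(z_1,\ldots,z_M)$ with empirical law $\mu$, we minimize

$$
\mathcal F(\mathbf z):=\frac12\operatorname{MMD}_k^2(\mu,\widehat\nu)+\frac{h^2}2\int|z|^2\,d\mu(z).
$$

The second term is a small weight decay, which keeps the particles bounded.

### 3.2 Stable configurations

**Definition 3.1 (Stability).** A configuration is *stable* if, for every $j$,

$$
|M\nabla_{z_j}\mathcal F|\le h^3,
\qquad
M\nabla^2_{z_j}\mathcal F\succeq-h^3I .
$$

Every local minimum is stable. The definition involves only motions of one particle at a time, and it can be checked without knowing $\nu$.

## 4 Sampling Procedure

### 4.1 Target estimation

Given observations $(X_i,A_i,Z_i)_{i\le n}$, Bozkurt et al. (2026) combine a conditional mean embedding and a treatment density ratio into a signed target $\sum_iv_i\delta_{Z_i}$. The coefficients $v_i$ do not depend on the outcome kernel. We rescale them to sum to one and call the result $\widehat\nu$.

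### 4.2 Particle generation

**Algorithm 1.**

1. If $D<1/h$, append zero coordinates until $D\ge1/h$.
2. Choose initial particles, for example observed outcomes.
3. With independent standard Gaussian vectors $G_j$ at each step, update all particles by
$$
z_j\leftarrow z_j-\tau\big(M\nabla_{z_j}\mathcal F(\mathbf z)+\beta G_j\big).
$$
4. Return the first stable configuration, and delete any appended coordinates.

Appending coordinates preserves Assumption 2.1, and deleting them cannot increase the error. Besides the padding and weight decay, this procedure differs from IMMD-Flow in adding noise to the update instead of to the point where the gradient is evaluated.

## 5 Convergence Guarantees

### 5.1 Accuracy of stable configurations

Our main result concerns the landscape, so it applies to any optimizer that finds a stable point.

**Theorem 5.1 (Stable configurations approximate the target).** There is $K=K(d,B)$ with the following property. Fix $q_0\ge6(d+1)$ and $q\ge\max(q_0,12K)$. Take $J$ sufficiently large in terms of $(d,B,q_0,q)$, and $h$ sufficiently small in terms of $(d,B,q_0,q,J)$. Suppose that Assumption 2.1 holds and

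$$
D\ge h^{-1},\qquad M\ge h^{-q_0-4},\qquad e\le h^{2d+4},\qquad|\widehat\nu|(S)\le h^{-B}.
$$

Then every stable configuration satisfies

$$
d_{\rm BL}(\mu,\nu)\le h^{1/20}.
$$

The proof is in Appendix B. There is no upper bound on $D$, and the kernel depends on the target only through $(d,B)$. The choice $q_0=q$ covers inverse multiquadric kernels. The choice $q_0=6(d+1)$ gives the best complexity.

### 5.2 Global convergence of particle descent

**Theorem 5.2 (Global convergence).** Assume the conditions of Theorem 5.1, with $M=\lceil h^{-q_0-4}\rceil$.

1. Let $\beta=0$ and $0<\tau\le h^{q_0+1}$. For Lebesgue-almost every initialization in $(\mathbb R^D)^M$, the updates converge to a configuration with $d_{\rm BL}(\mu,\nu)\le h^{1/20}$.
2. For $\delta\in(0,1)$, there are $\tau,\beta>0$ with the following property. From every initialization in $\{|z|\le1/h\}$, with probability at least $1-\delta$, Algorithm 1 returns such a configuration within
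$$
h^{-5q_0-20}\operatorname{polylog}\big(D/(h\delta)\big)
$$
iterations, up to a constant depending only on $(d,B,q_0,q,J)$.

With $q_0=6(d+1)$, accuracy $\varepsilon$ costs $\varepsilon^{-O(d)}$ particles and $\varepsilon^{-O(d)}\operatorname{polylog}D$ iterations. The particle exponent must be linear in $d$. Indeed, the $r$-neighbourhood of $M$ points has $\nu$-mass $O(Mr^d)$, so every configuration has $d_{\rm BL}(\mu,\nu)\gtrsim M^{-1/d}$.

The theorem allows the initial law to give the wrong mass to each component of $S$. This is what happens with observational initialization when a discrete attribute is confounded. Particles then cross the empty space between components and restore the correct proportions.

### 5.3 Consistency of interventional sampling

Let $r_{m,n}$ and $r_{w,n}$ be the $L^2$ rates of the conditional embedding and density-ratio estimators. We measure the former with the fixed kernel $k_E(z,y)=1+|z|+|y|-|z-y|$, which is bounded on $S$. Under their identification and nuisance conditions, Bozkurt et al. (2026, Proposition 5.5) prove, for bounded kernels, the estimate

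$$
\operatorname{MMD}_{k_E}\Big(\sum_iv_i\delta_{Z_i},Q^\pi\Big)=O_p\big(n^{-1/2}+r_{m,n}r_{w,n}\big).
\tag{DR}
$$

**Corollary 5.3 (Doubly robust sampling).** Suppose that $Q^\pi$ satisfies Assumption 2.1, that the $Z_i$ lie on $S$, and that (DR) holds with $r_{m,n}r_{w,n}=O(n^{-\gamma})$ for some $\gamma\in(0,1/2]$. Suppose also that $\sum_i|v_i|=O_p(n^c)$ for some $c$. Take $q_0=6(d+1)$ and $h=n^{-\gamma/(2d+5)}$, with the other parameters as in Theorem 5.2 for a sufficiently large $B$. Then, with probability tending to one, Algorithm 1 runs in time polynomial in $(n,D)$ and returns particles satisfying

$$
d_{\rm BL}(\mu,Q^\pi)\le n^{-\gamma/(40d+100)} .
$$

One nuisance estimator may be inconsistent, provided that its error is bounded and the other converges at a polynomial rate.

## 6 Conclusion

For manifold-supported targets, MMD particle descent with a suitable fixed kernel converges globally, at a cost governed by the intrinsic dimension. A large ambient dimension helps the analysis by making excess mass unstable.

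The result has limitations. The constant $K$ is very large and the exponent $1/20$ is not optimized, so the theorems do not give practical tuning rules. They do not cover Gaussian or energy kernels. They also do not establish the nearly parametric MMD rate that follows from gradient dominance.

## Appendix A: Discussion of Related Work

**Convergence of MMD flows.** The smooth-kernel analyses of Arbel et al. (2019), Chen et al. (2025), Kang et al. (2026), and Bozkurt et al. (2026) impose inequalities along the trajectory. Boufadène and Vialard (2025) and Chizat et al. (2026) prove global convergence for the Coulomb kernel and targets with an ambient density. For smoother Riesz kernels on the torus, Chizat et al. prove local convergence. For energy kernels, Rosenzweig et al. (2026) obtain conditional convergence, and Desai et al. (2026) obtain global convergence by adding jumps.

**Landscape results.** Alon et al. (2021) study MMD for particular parametric families. Logarajah et al. (2026) study weighted particles, and exclude poor local minima in settings that include the Gaussian kernel on the line. To our knowledge, no earlier global result for MMD particle descent has complexity governed by the dimension of an unknown manifold.

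**Origins of the arguments.** Taking traces of the Hessian to exclude equilibria is the idea behind Earnshaw's theorem. Balagué et al. (2013) show that strong repulsion forces local minimizers to have large dimension. Lemma B.5 is related in spirit, but allows the subspace to vary arbitrarily between particles. The radial multiplier in Lemma B.2 recalls the Benguria–Lieb ionization argument (Lieb, 1984). The passage from the landscape to an algorithm uses known results, stated in Appendix C.

## Appendix B: Analysis of Stable Configurations

We assume the hypotheses of Theorem 5.1 and fix a stable configuration. Write $\sigma=\mu-\nu$ and $\Delta=d_{\rm BL}(\mu,\nu)\le2$.

We first remove the estimation error and weight decay. We then show that few particles hover just above $S$, and that those on $S$ do not overfill it. Finally, we show that the remaining particles have small total mass.

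### B.1 Notation and preliminary estimates

The symbols $\lesssim$, $O(\cdot)$, and $C$ involve constants depending only on $(d,B,q_0,q)$. A subscript $J$ permits dependence on $J$. The bandwidth $h$ is small in terms of all these constants. We write $\underline t=\min(t,1)$, and $\Pi_V$ for orthogonal projection onto $V$.

**Geometry.** For $x,x'\in S$, with tangent spaces $T_x,T_{x'}$,

$$
\begin{gathered}
|\Pi_{T_x}^\perp(x'-x)|\le\tfrac12|x'-x|^2,\qquad
\|\Pi_{T_x}-\Pi_{T_{x'}}\|\lesssim|x-x'|,\\
\operatorname{vol}\{y\in S:|y-x|\le r\}=\omega_dr^d+O(r^{d+1}).
\end{gathered}
\tag{1}
$$

These are standard consequences of the reach bound, with constants independent of $D$. See Federer (1959) for the first and Boissonnat et al. (2019) for the second. The third follows by writing $S$ locally as a graph over $T_x$ (Niyogi et al., 2008).

The *$t$-cells* are the Voronoi cells of a maximal $t$-separated subset of $S$. By (1), a ball of radius $R\ge t$ meets $O((\underline R/\underline t)^d)$ of them.

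For $z\in\mathbb R^D$, fix a nearest point $x=x(z)\in S$ and put

$$
w=z-x,\qquad\rho=|w|,\qquad\bar\rho=h+\rho,\qquad V_z=T_x+\mathbb Rw .
$$

We call $\rho$ the *height* of $z$. We have $w\perp T_x$, and $|y-x|\le2\ell(z,y)$ for $y\in S$.

**Kernel.** The local exponent

$$
s(r):=-\frac{r\psi'(r)}{\psi(r)}=q_0+\frac{q-q_0}J\sum_{j=1}^J\frac{r^2}{r^2+4^{-J-j}}
$$

is nondecreasing, lies in $[q_0,q]$, and satisfies $rs'(r)\lesssim1$. Moreover,

$$
s(2r)-s(r)\le\frac qJ,\qquad
1-\frac{s(r)}q\le\frac{4^{-J}}{r^2},\qquad
s(r)-q_0\lesssim_J\underline r^2 .
\tag{2}
$$

The first bound follows by telescoping. We also have $(1+4^{-J}r^{-2})^{-q/2}\le r^q\psi(r)\le1$.

We abbreviate $\psi(\ell(z,y))$ to $\psi$. Single integrals of a kernel are over $y$. Differentiation gives

$$
\nabla_z^2k=-\psi I+s(\ell)\,\psi\,(z-y)(z-y)^\top/\ell^2 .
$$

For measures, write $\langle g,g'\rangle=\iint\psi\,dg\,dg'$ and $\|g\|^2=\langle g,g\rangle$. For a subspace $V$, write

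$$
c_V=|\Pi_V(y-z)|^2/\ell^2\in[0,1).
$$

Define $\Gamma(t)=\psi(t)\underline t^d$, $\Gamma_z=\Gamma(\bar\rho)$, and $\Gamma_0=\Gamma(h)$. Since $q_0-d\ge11$, we have $\Gamma(t)\lesssim\Gamma(2t)\le2^{-11}\Gamma(t)$. Summing over dyadic shells gives

$$
\int_S\psi\,\ell^j\,d\mathrm{vol}\lesssim\bar\rho^{\,j}\Gamma_z\lesssim h^j\Gamma_0,
\qquad0\le j\le10 .
\tag{3}
$$

### B.2 Stability with respect to the true target

**Lemma B.1 (Target perturbation).** For all $z$ and $0\le j\le3$,

$$
\|\nabla^j(k*(\widehat\nu-\nu))(z)\|_{\rm op}\lesssim_Jh\,\bar\rho^{\,2-j}\Gamma_z .
$$

*Proof.* Each factor of $\psi$ has the representation

$$
(r^2+c)^{-\gamma}=\text{const}\cdot\int_0^\infty e^{-\alpha r^2}\alpha^{\gamma-1}e^{-c\alpha}\,d\alpha .
$$

Convolving these densities gives $\psi(r)=\int e^{-\alpha r^2}\omega(\alpha)\,d\alpha$, where $0\le\omega(\alpha)\lesssim_J\alpha^{p/2-1}$ for both $p=q_0$ and $p=q$. Hence $k=\int e^{-\alpha\ell^2}\omega(\alpha)\,d\alpha/(2\alpha)$.

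Let $e_\alpha$ be the MMD between $\widehat\nu$ and $\nu$ for the kernel $\exp(-\alpha|z-y|^2)$. The Gaussian representation of $|z-y|$ gives $\int e_\alpha^2\alpha^{-3/2}d\alpha=2\sqrt\pi\,e^2$.

Put $\theta=1/(2B)\le1/2$. Since $\widehat\nu-\nu$ is supported on $S$, the $j$th derivative at $z$ of its Gaussian embedding has norm at most

$$
C\alpha^{j/2}\min\{e_\alpha,\ h^{-B}\exp(-\alpha\rho^2/2)\}
\le C\alpha^{j/2}e_\alpha^{1-\theta}h^{-1/2}\exp(-\theta\alpha\rho^2/2).
$$

Integrate over $\alpha$ and apply Hölder's inequality with exponent $2/(1-\theta)$. The derivative in the lemma is then at most

$$
C_J\,(e\,\bar\rho^{-1/2})^{1-\theta}h^{-1/2}\bar\rho^{\,2-j-p}\le C_Jh^{d+1}\bar\rho^{\,2-j-p}.
$$

Finally, $h^d\min_p\bar\rho^{-p}\lesssim\Gamma_z$. ∎

Put $U=k*\sigma$ and $u(z)=\int\psi\,d\sigma$. Define $\epsilon_z=h$ if $\rho\le1$, and $\epsilon_z=h+h^{1/q}\Delta$ otherwise.

**Lemma B.2 (Removing the weight decay).** Every particle $z$ satisfies $|z|\le1/h$ and

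$$
|\nabla U(z)|\lesssim_J\epsilon_z\bar\rho\,\Gamma_z,
\qquad
\nabla^2U(z)\succeq-C_J\epsilon_z\Gamma_zI .
$$

*Proof.* With $\widehat U=k*(\mu-\widehat\nu)$,

$$
M\nabla_{z_j}\mathcal F=\nabla\widehat U(z_j)+h^2z_j,
\qquad
M\nabla_{z_j}^2\mathcal F=\nabla^2\widehat U(z_j)+\big(h^2+\psi(h)/M\big)I .
$$

Since $\psi(h)/M\le h^3$, stability and Lemma B.1 give

$$
|\nabla U+h^2z|\le h^3+C_Jh\bar\rho\Gamma_z,
\qquad
\nabla^2U\succeq-(h^2+2h^3+C_Jh\Gamma_z)I .
\tag{4}
$$

If $\rho\le1$, the lemma follows because $\bar\rho\Gamma_z\gtrsim1$. Otherwise $|z|\lesssim\bar\rho$ and $\Gamma_z\asymp(1+|z|)^{-q}$, so it suffices to prove $h^2\lesssim_J\epsilon_z\Gamma_z$. This is immediate if $|z|\le h^{-1/q}$.

Suppose $|z|>h^{-1/q}$, and put $\theta(y)=z\cdot y/|z|^2$. Take the radial component of the gradient and the trace of the Hessian in (4). Since $D\ge1/h$,

$$
\int\psi(1-\theta)\,d\sigma\ge h^2-h^3-C_Jh\Gamma_z,
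\qquad
u-qh\int\psi\,d\mu\le h^2+2h^3+C_Jh\Gamma_z .
$$

Subtract $q-1$ times the second inequality from $q$ times the first. Using (3) and $\sigma(\mathbb R^D)=0$, we obtain

$$
\tfrac12h^2|z|^q\le\int\varphi\,d\sigma+C_Jh,
\qquad
\varphi:=|z|^q\psi\,(1+q^2h-q\theta)-1 .
$$

Wherever $1+q^2h-q\theta>0$, we have $\theta\le1/2$ and $|z|^q\psi\le(1-\theta)^{-q}$. Bernoulli's inequality $1-q\theta\le(1-\theta)^q$ therefore gives $\varphi\le Ch$ everywhere.

On $\{|y|\le B+1\}$, we have $|\varphi|+|\nabla\varphi|\lesssim h+1/|z|$. Multiplying $\varphi$ by a Lipschitz cutoff supported there and equal to one on $S$ shows that $\int\varphi\,d\sigma\lesssim h+\Delta/|z|$. Thus $h^2|z|^q\lesssim_J\epsilon_z$, which also gives $|z|\le1/h$. ∎

We record four consequences, valid at every particle $z$. The full trace of the Hessian gives $u\le qh\int\psi\,d\mu+C_J\epsilon_z\Gamma_z$. Together with (3), this yields

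$$
u\le C_J\epsilon_z\Gamma_z,
\qquad
\int\psi\,d\mu\lesssim\Gamma_z .
\tag{5}
$$

The trace on a subspace $V$ gives

$$
\int s(\ell)\,\psi\,c_V\,d\sigma\ge(\dim V)(u-C_J\epsilon_z\Gamma_z).
\tag{6}
$$

Next,

$$
\int\psi\,\underline\ell^2\,d(\mu+\nu)\lesssim\bar\rho\,\Gamma_z .
\tag{7}
$$

For $\bar\rho\ge1$, this follows from (3) and (5). For $\bar\rho<1$, split at $\ell^2=\bar\rho$ and use $\psi(\bar\rho^{1/2})\le\bar\rho^{\,q_0/2}\psi(\bar\rho)\le\bar\rho\Gamma_z$.

Finally, by (5), the particles with $t\le\bar\rho\le2t$ that project into one $t$-cell have mass $O(\underline t^d)$. Hence, for every ball $\mathcal B$ of radius $R\ge t\ge h$,

$$
\mu\{y\in\mathcal B:t\le\bar\rho(y)\le2t\}\lesssim\underline R^d .
\tag{8}
$$

### B.3 Particles do not hover above the manifold

Put $\eta=h^{1/18}$. Write $\mu=\mu_c+g$, where $\mu_c$ consists of the particles of height at most $\eta h$.

For $\rho>0$, define

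$$
\Phi_z(y):=\rho^4\psi(1-c_{V_z})-h^2\rho^2\psi\,c_{\mathbb Rw}
=\frac{\psi}{\ell^2}\Big[\rho^4|\Pi_{V_z}^\perp(y-z)|^2+h^2\big(\rho^4-(w\cdot(z-y))^2\big)\Big].
$$

Set $\Phi_z=0$ if $\rho=0$. This function vanishes on the plane $x+T_x$. By (1), for $y\in S$,

$$
|\Phi_z(y)|\lesssim\psi\,(\rho^4\ell^2+h^2\rho^3+h^2\rho^2\ell^2).
\tag{9}
$$

Note that $\epsilon_z\lesssim\bar\rho$. By (2) and (7), we may replace $s(\ell)$ by $q_0$ in (6) at a cost $C_J\bar\rho\Gamma_z$. Doing so for $V_z$ and for $\mathbb Rw$ gives

$$
\int\Phi_z\,d\sigma\le\rho^2\Big[\Big(1-\frac{d+1}{q_0}\Big)\rho^2-\frac{h^2}{q_0}\Big]u+C_J\rho^2\bar\rho^{\,3}\Gamma_z .
\tag{10}
$$

**Lemma B.3 (No hovering).** $\|g\|^2\le\eta^2\Gamma_0$.

*Proof.* For a second particle $y$, write $x',w',\rho'$ for its projection, normal vector, and height. Put

$$
p=w\cdot w',\qquad
T^2=h^2+|x-x'|^2+\rho^2+\rho'^2,\qquad
d\Lambda=\psi\,d\mu\,d\mu .
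$$

By (1),

$$
w\cdot(z-y)=\rho^2-p+O(T^3),
\qquad
\ell^2=T^2-2p+O(T^3).
\tag{11}
$$

*Step 1: moments.* By (5), $\Lambda$ has mass $O(\Gamma_0)$. Consider pairs with $R<T\le2R$, where $R\ge10h$. Those with $\max(\rho,\rho')>R/10$ contribute $O(\Gamma(R))$, by (5) and symmetry. The others have $\ell\asymp R$. Summing (8) over dyadic heights bounds their contribution by $C\Gamma(R)\log(R/h)$. Summing over dyadic $R$ gives

$$
\int T^j\,d\Lambda\lesssim h^j\Gamma_0,\qquad0\le j\le10 .
\tag{12}
$$

*Step 2: the normal vectors are nearly orthogonal.* Lemma B.2 gives $|w\cdot\nabla U|\lesssim_J\bar\rho^{\,3}\Gamma_z$. Integrating over $\mu$ and using (3), (11), and (12),

$$
\int p\,d\Lambda=\int\rho^2u\,d\mu+O_J(h^3\Gamma_0).
$$

The left side is nonnegative, because $\psi p$ is a product of positive-definite kernels. By (5), $\int\rho^2u_+\,d\mu\lesssim_Jh^3\Gamma_0$. Therefore

$$
\int\rho^2|u|\,d\mu+\int p\,d\Lambda\lesssim_Jh^3\Gamma_0 .
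\tag{13}
$$

Since $r^2\psi(r)$ is decreasing,

$$
\psi(\ell)\,(T^2-\ell^2)^2/T^2\le\big(\psi(\ell)-\psi(T)\big)(T^2-\ell^2).
$$

The kernel $\psi(T)$ is a mixture of the positive-definite kernels $\exp\{-\alpha(\rho^2+\rho'^2+|x-x'|^2)\}$. Hence $\iint\psi(T)p\,d\mu\,d\mu\ge0$. Also $\psi(T)\lesssim\psi(\ell)$, because $\ell\le2T$. Integrating the last display and using (11)–(13) gives $\int p^2T^{-2}d\Lambda\lesssim_Jh^3\Gamma_0$. By Cauchy–Schwarz and (12),

$$
\int T^4|p|\,d\Lambda\lesssim_Jh^{13/2}\Gamma_0 .
\tag{14}
$$

*Step 3: instability.* We have $|\Pi_{V_z}^\perp w'|^2=\rho'^2-|\Pi_{T_x}w'|^2-p^2/\rho^2$. Thus (1) gives

$$
|\Pi_{V_z}^\perp(y-z)|^2\ge\rho'^2-p^2/\rho^2-CT^3 .
$$

Together with (11), this shows that

$$
\Phi_z(y)\ge\psi\,\ell^{-2}\big(\rho^4\rho'^2-CT^4|p|-CT^7\big).
$$

On the other hand, integrating (10) and using (3), (5), (9), and (13) gives $\iint\Phi_z\,d\mu\,d\mu\le C_Jh^5\Gamma_0$. Since $\ell\ge h$, (12) and (14) now yield

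$$
\int\rho^4\rho'^2\ell^{-2}\,d\Lambda\lesssim_Jh^{9/2}\Gamma_0 .
$$

Restricting to $g$ gives $\iint\psi\,(h/\ell)^2dg\,dg\lesssim_J\eta^{-6}h^{1/2}\Gamma_0$. By Hölder's inequality and (12),

$$
\|g\|^2\le\Big(\iint\psi\frac{h^2}{\ell^2}\,dg\,dg\Big)^{5/6}\Big(\int\frac{\ell^{10}}{h^{10}}\,d\Lambda\Big)^{1/6}
\lesssim_J\eta^{-5}h^{5/12}\Gamma_0=h^{1/36}\eta^2\Gamma_0 .
$$

The lemma follows for small $h$. ∎

### B.4 The manifold is not overfilled

The next lemma says that $\nu-\mu_c$ is approximately a nonnegative measure, which we call the *deficit*.

**Lemma B.4 (Deficit measure).** There is a nonnegative measure $\lambda$ on $S$ such that, for every Lipschitz $\varphi$,

$$
\Big|\int\varphi\,d(\mu_c-\nu+\lambda)\Big|
\lesssim\eta\int_S|\varphi|\,d\mathrm{vol}
+\sqrt h\int\sup_{|y'-y|\le2\sqrt h}(|\varphi|+|\nabla\varphi|)(y')\,d\mu_c(y).
$$

*Proof.* Let $\bar\mu$ be the projection of $\mu_c$ onto $S$, and put

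$$
\Gamma_*=\int_{\mathbb R^d}\psi\big(\sqrt{h^2+|v|^2}\big)\,dv\asymp\Gamma_0 .
$$

By (1), (3), and the layer-cake formula, every Lipschitz $\chi$ satisfies

$$
\int_S\psi(\ell(x,y))\chi(y)\,d\mathrm{vol}(y)
=\Gamma_*\big[\chi(x)+O\big(h(\|\chi\|_\infty+\operatorname{Lip}\chi)\big)\big],\qquad x\in S .
\tag{15}
$$

Projecting particles of $\mu_c$ changes $\psi$ by a factor $1+O(\eta)$. Thus (5) and (15) give $\psi*\bar\mu\le\Gamma_*(f+C\eta)$ on the support of $\bar\mu$.

Fix $x_0\in S$ and define

$$
\chi(x)=(1-|x-x_0|/\sqrt h)_+,\qquad
A=\int\chi^2d\bar\mu,\qquad
A_0=\int\chi^2d\mathrm{vol}.
$$

Choose $f_0=f(x_0)+C\eta>0$ so that $\psi*\bar\mu\le\Gamma_*f_0$ on the support of $\chi\bar\mu$. The inequality $2\chi(x)\chi(y)\le\chi(x)^2+\chi(y)^2$ gives $\|\chi\bar\mu\|^2\le\Gamma_*f_0A$. By (8) and (15),

$$
\langle\chi\bar\mu,\chi\,\mathrm{vol}\rangle=\Gamma_*\big(A+O(h^{(d+1)/2})\big),
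\qquad
\|\chi\,\mathrm{vol}\|^2=\Gamma_*\big(A_0+O(h^{(d+1)/2})\big).
$$

Expand $\|\chi\bar\mu-f_0\chi\,\mathrm{vol}\|^2\ge0$ and divide by $\Gamma_*f_0$. This gives $A\le f_0A_0+Ch^{(d+1)/2}$.

By (1), $A_0=c_dh^{d/2}(1+O(\sqrt h))$ for a constant $c_d>0$. Hence $\bar f(x_0):=A/(c_dh^{d/2})$ is at most $f(x_0)+C\eta$. Define $\lambda=(f+C\eta-\bar f)\,\mathrm{vol}\ge0$.

The measure $\bar f\,\mathrm{vol}$ spreads each atom of $\mu_c$ over distance at most $2\sqrt h$ and multiplies its mass by $1+O(\sqrt h)$. This proves the stated bound. ∎

Put $m=\lambda(S)$, and write $|g|$ for total mass. Lemma B.4 implies

$$
|g|=m+O(\eta),\qquad\Delta\lesssim m+\eta .
\tag{16}
$$

It remains to bound $m$.

### B.5 Two estimates for the repulsive energy

For a subspace $V$ and a number $\bar s\in[q_0,q]$, define

$$
N_V=\psi(1-c_V),\qquad N_V^{\bar s}=\psi\big(1-s(\ell)c_V/\bar s\big).
$$

Both $N_V$ and $N_V^q$ are nonnegative. They measure the part of an interaction that is not aligned with $V$.

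**Lemma B.5 (Interactions cannot all be aligned).** Let $g'$ be a finitely supported nonnegative measure, and assign a subspace $V(z)$ to each atom. Suppose that either

1. $\dim V(z)\le q_0/6$ and $N=N_{V(z)}$, or
2. $\dim V(z)\le q/12$ and $N=N^q_{V(z)}$.

Then $\|g'\|^2\le4\cdot10^4\iint N\,dg'\,dg'$.

*Proof.* Let $L\ge1$ be the stated dimension bound. Call $(z,y)$ *aligned* if $N(z,y)\le10^{-4}\psi$, and *mutual* if $(y,z)$ is aligned as well. Pairs that are not mutual contribute at most $2\cdot10^4\iint N\,dg'dg'$ to $\|g'\|^2$.

An aligned pair satisfies

$$
h^2+|\Pi^\perp_{V(z)}(y-z)|^2\le10^{-4}\ell^2,
\qquad
s(\ell/8)\ge6L .
$$

In the second case, the last inequality follows from $s(\ell)\ge(1-10^{-4})q$ and (2), provided $J\ge7$.

Fix a dyadic $r$ for which there are mutual pairs with $r/2<\ell\le r$. Then $h\le r/100$. Put $F(z)=g'\{y:|y-z|\le r/25\}$.

For fixed $z$, its partners at this scale lie within $r/100$ of a ball of radius $r$ in $z+V(z)$. They are therefore covered by at most $300^L$ sets of diameter $r/25$. If one of these sets contains a point $y$ with $F(y)\le F(z)$, its mass is at most $F(z)$.

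Order each mutual pair so that $F(y)\le F(z)$. The total measure of mutual pairs at this scale is then at most

$$
2\cdot300^L\int F\,dg'\le2\cdot300^L\,(g'\otimes g')\{\ell\le r/8\}.
$$

On these pairs, $\psi\le\psi(r/2)\le4^{-6L}\psi(r/8)$. Moreover, $\sum_{r\ge8\ell}\psi(r/8)\le2\psi(\ell)$ over dyadic $r$. All mutual pairs together thus contribute at most $4(300/4096)^L\|g'\|^2\le\frac12\|g'\|^2$. ∎

We now divide $g$ by height. Put $\rho_i=2^ih$. Let $g_0$ be the part of $g$ of height at most $h$, and $g_i$ the part of height in $(\rho_{i-1},\rho_i]$. By Lemma B.2, there are $O(\log(1/h))$ nonempty levels. Define

$$
\Gamma_i=\Gamma(\rho_i),\qquad
\xi_i=\|g_i\|/\sqrt{\Gamma_i},\qquad
\Xi_l=\sum_{i\le l}\xi_i .
$$

Let $E_{ijl}$ be the contribution to $\langle g_i,g_j\rangle$ from pairs with $\rho_{l-1}<\ell\le\rho_l$ if $l>i$, and from pairs with $\ell\le\rho_i$ if $l=i$.

**Lemma B.6 (Interactions between levels).** We have $|g_i|\lesssim\xi_i$. For $l\ge i$, we have $E_{ijl}\lesssim\Gamma_l\xi_i\xi_j$, and $E_{ijl}=0$ if $j>l+1$. In particular, $\langle g_i,g_j\rangle\lesssim\Gamma_i\xi_i\xi_j$.

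*Proof.* Write $g_i[Q]$ for the mass of $g_i$ projecting into a cell $Q$. For $l\ge i$,

$$
\sum_{\rho_l\text{-cells }Q}g_i[Q]^2\lesssim\underline{\rho_l}^{\,d}\,\xi_i^2 .
$$

For $l=i$, this holds because two particles of $g_i$ above one cell have $\ell\lesssim\rho_i$. For $l>i$, it follows from Cauchy–Schwarz and the cell count. Taking $l$ large gives $|g_i|\lesssim\xi_i$.

Height is $1$-Lipschitz, so $\ell\le\rho_l$ forces $j\le l+1$. For such $j$, apply the last display at scale $\rho_{l+1}$. Each cell has $O(1)$ cells within distance $O(\rho_l)$, so

$$
(g_i\otimes g_j)\{\ell\le\rho_l\}\lesssim\underline{\rho_l}^{\,d}\,\xi_i\xi_j .
$$

This proves the bound whenever the relevant pairs have $\ell\gtrsim\rho_l$. That is the case if $l>i$ or $j\le i-2$. In the remaining case, $l=i$ and $|i-j|\le1$, and we use $\langle g_i,g_j\rangle\le\|g_i\|\|g_j\|$. ∎

### B.6 Proof of Theorem 5.1

Let $V_*$ be the linear span of a maximal $10^{-6}$-separated subset of $S$. Choose $K=K(d,B)\ge\dim V_*+d+1$, and put $W_z=V_*+V_z$. For $y\in S$,

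$$
|\Pi_{W_z}^\perp(y-z)|=|\Pi_{W_z}^\perp(y-x)|\le10^{-3}|y-x| .
\tag{17}
$$

This follows from (1) if $|y-x|\le2\cdot10^{-3}$, and from the definition of $V_*$ otherwise.

Let $t_0\le1/400$ be a small constant, to be fixed in terms of $(d,B,q_0,q)$. Implicit constants do not depend on $t_0$ until it is fixed. Choose $I$ so that $t:=\rho_I\in(t_0/2,t_0]$. We take $J$ large and then $h$ small, so that

$$
4^{-J}+h^2\le10^{-6}t^2,\qquad h^{1/4}\le t .
$$

In particular, $\Gamma_I\asymp t^{d-q}$. Put $\zeta=\eta+h^{1/(2q)}\Delta$, so that $C_J\epsilon_z\le\zeta$.

**Step 1: balance between repulsion and attraction.** Define

$$
a(z)=\int\psi\,dg,\qquad b(z)=\int\psi\,d\lambda .
$$

Consider a particle of height $\rho\ge h^{1/4}$. Each of the functions $\varphi=\psi$ and $\varphi=N_V^{\bar s}$ satisfies $|\varphi|+\ell|\nabla_y\varphi|\lesssim\psi$. By Lemma B.4, (3), and (5), replacing $\sigma$ by $g-\lambda$ changes their integrals by $O(\eta\Gamma_z)$.

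Thus (5) gives $b-a\ge-C\zeta\Gamma_z$. If $\dim V\le\bar s/2$, then (5) and (6) give

$$
\int N_V^{\bar s}\,d\sigma\le\Big(1-\frac{\dim V}{\bar s}\Big)u+C\zeta\Gamma_z\le\frac u2+C\zeta\Gamma_z .
$$

Consequently, whenever $\int N_V^{\bar s}d\lambda\le\alpha b+E$ with $0\le\alpha\le1/4$,

$$
\int N_V^{\bar s}\,dg+\tfrac14(b-a)_+\le\alpha a+E+C\zeta\Gamma_z .
\tag{18}
$$

**Step 2: heights above $t$.** Take $V=W_z$ and $\bar s=q$. By (2) and (17), on $S$,

$$
N_{W_z}^q\le\psi\,\min\{5\cdot10^{-6},\ C\rho^{-2}\}.
$$

The first alternative and (18) give

$$
\int N_{W_z}^q\,dg\le5\cdot10^{-6}a+C\zeta\Gamma_z,
\qquad
b\le2a+C\zeta\Gamma_z .
\tag{19}
$$

Let $G=\sum_{i>I}g_i$ and $H=\|G\|/\sqrt{\Gamma_I}$. For $i>I$, we have $\xi_i\le H\sqrt{\Gamma_I/\Gamma_i}$. Lemma B.6 therefore gives

$$
\int\Gamma_z\,dG(z)\lesssim\Gamma_IH,
\qquad
\langle G,g-G\rangle\lesssim\Gamma_IH\,\Xi_I .
$$

Apply Lemma B.5 to $G$. By (19), $\|G\|^2\le\frac15\langle G,g\rangle+C\zeta\Gamma_IH$, so $H\lesssim\Xi_I+\zeta$. It follows that

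$$
\int b\,dG\lesssim\Gamma_I(\Xi_I+\zeta)^2,
\qquad
\Xi_l\lesssim(\Xi_I+\zeta)\sqrt{\Gamma_I/\Gamma_l}\quad(l\ge I).
\tag{20}
$$

For $\rho\ge1$, the second alternative gives (18) with $\alpha=0$ and $E=Cm\rho^{-2}\Gamma_z$. Applying Lemmas B.5 and B.6 to $g_i$ yields

$$
|g_i|\lesssim\xi_i\lesssim m\rho_i^{-2}+\zeta
\qquad(\rho_i\ge2).
\tag{21}
$$

**Step 3: heights between $h$ and $t$.** We claim that, for such particles and $0<R\le t^{1/4}$,

$$
\int N_{V_z}dg\lesssim\int\Big[\frac{h^2}{\rho^2}+R^2+\big(s(\ell)-s(\rho)\big)_+\Big]\psi\,dg+\psi(R)m+\zeta\Gamma_z .
\tag{22}
$$

Suppose first that $\rho\ge h^{1/4}$. Take $V=V_z$ and $\bar s=s(\rho)$. On $S$ we have $\ell\ge\rho$, so $N_V^{\bar s}\le N_V\le\psi\min(5\ell^2,1)$ by (1). Thus (18) holds with $\alpha=5R^2$ and $E=\psi(R)m$. Everywhere,

$$
N_V^{\bar s}\ge N_V-\big(s(\ell)-s(\rho)\big)_+\psi,
$$

which proves (22).

Suppose instead that $h\le\rho<h^{1/4}$. The bracket in (10) is nonnegative, so (5) gives $\int\rho^{-4}\Phi_z\,d\sigma\le C_J\rho\Gamma_z\le\eta\Gamma_z$.

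The function $\rho^{-4}\Phi_z$ has gradient $O(\psi/h)$. By (9), it is therefore $O(\psi(\eta+\underline\ell^2))$ on the supports of $\nu$ and $\mu_c$. By (3), (5), and (7), these two measures contribute $O(\eta\Gamma_z)$. Since $\rho^{-4}\Phi_z\ge N_{V_z}-(h/\rho)^2\psi$, (22) follows again.

**Step 4: summing over heights.** For $1\le i\le I$ and $l\ge i$, put

$$
R_i=t^{1/4}(\rho_i/t)^{1/q},
\qquad
\gamma_{il}=4^{-i}+R_i^2+s(\rho_l)-s(\rho_{i-1}).
$$

Since $\psi(R_i)\le R_i^{-q}$ and $\Gamma_i\ge(t/\rho_i)^{11}\Gamma_I$, we have $\psi(R_i)/\Gamma_i\lesssim t^{3q/4-d}\rho_i/t$.

Integrate (22) over $g_i$, apply Lemmas B.5 and B.6, and divide by $\Gamma_i\xi_i$ when it is nonzero. This gives

$$
\xi_i\lesssim\sum_{l\ge i}\frac{\Gamma_l}{\Gamma_i}\gamma_{il}\,\Xi_{l+1}+t^{3q/4-d}\frac{\rho_i}t\,m+\zeta .
$$

Use (20) when $l+1>I$, and note that $\sqrt{\Gamma_l/\Gamma_i}\le8^{i-l}$. With $\zeta'=\zeta\log(1/h)$, we obtain

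$$
\xi_i\le C_1\sum_{l\ge i}8^{i-l}\gamma_{il}\,\Xi_{\min(l+1,I)}+F_i,
\qquad
\sum_{i\le I}F_i\lesssim t^{3q/4-d}m+\zeta',
\tag{23}
$$

where $F_i\ge0$.

Set $\kappa_i=C_1\sum_{l\ge i}4^{i-l}\gamma_{il}$. Since $s$ is monotone and bounded, telescoping gives $\sum_{i\le I}\kappa_i\lesssim1$. By (2),

$$
\kappa_i\lesssim4^{-i}+\sqrt t+1/J .
$$

For small $t_0$ and large $J$, there is thus a constant $i_0$ such that $\kappa_i\le1/8$ for $i>i_0$. Lemma B.3 gives $\Xi_{i_0}\lesssim\eta$.

For $i_0\le i\le I$, define

$$
A_i=\prod_{i_0<j\le i}(1+8\kappa_j),
\qquad
\Xi_*=\max_i\Xi_i/A_i .
$$

Then $1\le A_i\lesssim1$ and $A_{i+1}\le2A_i$. For $i>i_0$, it follows that $\Xi_{\min(l+1,I)}\le2^{l+2-i}A_{i-1}\Xi_*$. Hence (23) gives

$$
\xi_i\le4\kappa_iA_{i-1}\Xi_*+F_i=\tfrac12(A_i-A_{i-1})\Xi_*+F_i .
$$

Sum up to an index attaining $\Xi_*$. This gives $\Xi_*\le2(\Xi_{i_0}+\sum_iF_i)$, and therefore

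$$
\Xi_I\lesssim t^{3q/4-d}m+\zeta' .
\tag{24}
$$

**Step 5: conclusion.** By (24) and Lemma B.6, the part of $g$ of height at most $t$ has mass at most $m/4+C\zeta'$ when $t_0$ is small. By (21), the same holds for the part above a sufficiently large constant height $R_*$, independent of $t_0$. Thus (16) gives

$$
G\{\rho\le R_*\}\ge m/2-C\zeta' .
$$

On this set, $b\gtrsim m$. Combining this with (20) and (24),

$$
m\,(m/2-C\zeta')\lesssim\int b\,dG\lesssim t^{q/2-d}m^2+t^{-q}\zeta'^2 .
$$

Since $q/2>d$, we can fix $t_0$ small enough to absorb the first term on the right. Then $m\lesssim\zeta'$, and (16) gives

$$
\Delta\lesssim\big(h^{1/18}+h^{1/(2q)}\Delta\big)\log(1/h).
$$

For small $h$, this implies $\Delta\le h^{1/20}$. ∎

## Appendix C: Convergence and Consistency

### C.1 Proof of Theorem 5.2

Write $\mathcal E=M\mathcal F$. For $0\le j\le3$, the $j$th derivatives of $k$ have operator norm $O_J(h^{2-j-q_0})$. By Lemma B.1, so do those of $k*\widehat\nu$. For a unit vector $(v_1,\ldots,v_M)$ and $j\in\{2,3\}$,

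$$
\frac1M\sum_{i,l}|v_i-v_l|^j+\sum_i|v_i|^j\lesssim1 .
$$

Hence the gradient and Hessian of $\mathcal E$ are Lipschitz, with constants $L_1\lesssim_Jh^{-q_0}$ and $L_2\lesssim_Jh^{-q_0-1}$.

For the first claim, $\tau<1/L_1$, and $\mathcal E$ is real analytic and coercive. The iterates are therefore bounded. Bounded gradient-descent iterates of an analytic function, with this step size, converge to a critical point (Absil et al., 2005). The initializations converging to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2019). Almost every limit is thus stable, and Theorem 5.1 applies.

For the second claim, we use the perturbed gradient descent theorem of Jin et al. (2021, Section 4.1). For any $\epsilon>0$, suitable step size and noise level ensure that, with probability at least $1-\delta$, some iterate among the first

$$
\widetilde O\big(L_1(\mathcal E(\mathbf z^0)-\inf\mathcal E)/\epsilon^2\big)
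$$

satisfies $|\nabla\mathcal E|\le\epsilon$ and $\nabla^2\mathcal E\succeq-\sqrt{L_2\epsilon}\,I$. Here $\widetilde O$ hides polylogarithmic factors in the dimension, $1/\delta$, and the other parameters.

Take $\epsilon=h^{q_0+8}$, so that such an iterate is stable. Since $\mathcal E(\mathbf z^0)-\inf\mathcal E\lesssim_JMh^{-q_0}$, the iteration bound follows. ∎

### C.2 Proof of Corollary 5.3

The constant term in $k_E$ and (DR) give $\sum_iv_i=1+O_p(n^{-\gamma})$. Rescaling the coefficients therefore preserves the order of the error. On measures of total mass zero, the squared $k_E$-norm is the energy distance. Hence

$$
e=O_p(n^{-\gamma})=O_p(h^{2d+5}).
$$

Take $B>c(2d+5)/\gamma$. With probability tending to one, $e\le h^{2d+4}$ and $|\widehat\nu|(S)\le h^{-B}$. On this event, apply Theorem 5.2 with $\delta=1/n$. Each update and each stability check takes time polynomial in $(n,D)$, and the error is at most $h^{1/20}=n^{-\gamma/(40d+100)}$. ∎
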